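# What Does a Shrunken Teacher Generate? Condensation along the Self-Distillation Path of Rectified Flow

Claude

*Autonomous unpublished manuscript*

## Abstract

Ridge regularization shrinks a learned velocity field, and self-distillation with negative mixing can undo the shrinkage. We ask what rectified flow (RF) generates when the correction falls short, so that the sampler follows the exact velocity multiplied by a gain $a<1$. Velocity risk is a symmetric parabola in $a$, but the generated law has a phase transition at $a=1$. For every compactly supported data law and every $a>0$, samples still reach the data support. For doubling data laws and every $a<1$, a positive fraction of them *condenses* on its edge, and the atoms of the generated law are exactly the corners of the support. If the support is porous, all mass condenses: any shrinkage turns the Cantor distribution into a purely atomic law. For data on a smooth manifold with boundary, the boundary receives mass $\exp\{-(1+o(1))/(2(1-a))\}$ as $a\uparrow1$, whatever the dimension, shape or continuous positive density. Slight over-correction gives it no mass. Repeated pure distillation converges to the nearest-point projection of noise onto the support.

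## 1 Introduction

A regularized generative model tends to underestimate its velocity field. Roy, Mukherjee and Patil [1] show that self-distillation (SD) can repair this. Their student lies on an affine path through the teacher and its pure-distilled refit, and velocity risk is quadratic along that path. In their image stress tests, the teacher is a trained field multiplied by a constant smaller than one. We ask which distribution such a teacher generates, and how that distribution changes along the path.

We work with rectified flow [3, 4]. Let $X_0\sim\mathcal N(0,I_d)$ and $X_1\sim\rho_1$ be independent, let $X_t=(1-t)X_0+tX_1$, and let $v^\star(t,x)=\mathbb E[X_1-X_0\mid X_t=x]$. For a well-specified linear probe with whitened features, the population teacher and all its students are multiples of $v^\star$. The question therefore concerns the terminal law $\mu_a$ of

$$
\frac{dY_t}{dt}=a\,v^\star(t,Y_t),\qquad Y_0\sim\mathcal N(0,I_d).\tag{1}
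$$

One might expect a slow field to stop short of the data and produce a blurred distribution. For compactly supported data, it instead reaches the support and can produce a law *more singular* than the data. A trajectory that lags far enough behind the noise level never catches up. It arrives exactly at time one, along an outward normal, and stops on the edge.

### 1.1 Contributions and outline

1. **Structure of the generated law.** Section 2 shows that $\mu_a$ exists and is carried by the data support, with no regularity assumption beyond compactness (Proposition 1). Section 3.1 identifies the condensate, characterizes its atoms, and proves total condensation for porous supports (Theorem 2).

2. **Sharp size of the condensate.** Section 3.2 bounds the mass of any lower-dimensional part of the support through its codimension. It gives a matching lower bound for manifold boundaries and shows that slight over-correction removes the effect (Theorem 3).

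3. **Consequences for distillation and sampling.** Section 4 shows that the dimension of the generated law can jump at the optimal mixing coefficient (Corollary 4). It also identifies the limit of repeated pure distillation (Proposition 5) and proves a $K^{-a}$ error floor for $K$-step Euler sampling (Proposition 6).

### 1.2 Related work

**Self-distillation and velocity scaling.** The affine path and the sign rule for optimal mixing come from Dang, Patil and Rinaldo [2] for ridge regression and from [1] for RF. Rescaling a learned field is also used as a sampling heuristic [5, 6, 7]. For Gaussian data, (1) changes the covariance $\Sigma$ to $\Sigma^a$; see the Gaussian calculations in [1] and in Saied and Fleuret [7]. A nondegenerate Gaussian has no edge, so these calculations cannot detect condensation.

**Terminal behavior of exact flows.** Wan et al. [8] study trajectory convergence through the geometry of the denoiser. For the exact probability flow and any compactly supported data law, Liu and Zuazua [9] prove that almost every trajectory converges to the support. They also show that the terminal law stays absolutely continuous with respect to the data under a broad class of initializations. We show that the first conclusion holds for every positive gain, while the second can fail for every gain below one. Biccari et al. [10] obtain nearest-point maps for finite data sets by restarting the exact flow at a late time. Proposition 5 reaches this map by a different limit, for arbitrary compact supports.

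**Guidance.** The closest phenomenon we know is due to Chidambaram et al. [11]: in one dimension, strong guidance pushes samples *near* an endpoint of the support. Support preservation and terminal convergence for mixed scores are studied in [12, 13]. Our results concern mass lying exactly on the edge, in every dimension and under arbitrarily small shrinkage. The proof of total condensation adapts the bounded-distortion method for hyperbolic systems and expanding maps with holes [14, 15].

## 2 Rectified flow and the self-distillation path

Throughout, $\rho_1$ has compact support $S\subset B(0,R)$, balls are closed, and $\varepsilon=1-a$.

Consider the linear probe $v_W=W^\top\phi$ of [1] at the population level. Suppose that $\mathbb E[\phi\phi^\top]=I$ and $v^\star=W_\star^\top\phi$. Ridge regression with penalty $\lambda>0$ then multiplies every field in the model by $a_0=1/(1+\lambda)$. The teacher is $a_0v^\star$ and its pure-distilled refit is $a_0^2v^\star$. The student with mixing coefficient $\xi$ is $a(\xi)v^\star$, where

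$$
a(\xi)=(1-\xi)a_0+\xi a_0^2.\tag{2}
$$

Its excess velocity risk is $(1-a(\xi))^2\,\mathbb E|v^\star|^2$. The optimal coefficient is thus $\xi^\star=-1/a_0$, and $a(\xi)<1$ exactly when $\xi>\xi^\star$. This *under-corrected* range includes every convex mixture $\xi\in[0,1]$. Multiples of $v^\star$ also arise at finite sample size when the probe fits one scalar coefficient on the oracle feature $v^\star$.

The Wasserstein bounds of [1] do not apply here, because the Lipschitz constant of $v^\star(t,\cdot)$ is at least $1/(1-t)$. We first check that the sampler has a well-defined output.

**Proposition 1 (Samples reach the support).** *For every $a>0$, the limit $Y_1=\lim_{t\uparrow1}Y_t$ exists and lies in $S$ almost surely. Its law satisfies $\mu_1=\rho_1$ and*
$$
\mathcal W_1(\mu_a,\rho_1)\le C(d,R)\,\varepsilon\log(1/\varepsilon),\qquad 3/4\le a<1.
$$

Thus small shrinkage has a small effect on both velocity risk and Wasserstein distance. The next section describes what these two quantities miss.

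## 3 Condensation

### 3.1 Where the mass goes

The *normal cone* $N(z)$ at $z\in S$ is the closed convex cone of vectors $n$ such that
$$
\langle n,z'-z\rangle\le o(|z'-z|)\qquad\text{as } z'\to z \text{ in } S.
$$
The *edge* of $S$ is $E=\{z\in S:N(z)\ne\{0\}\}$. A point $z$ is a *corner* if $N(z)$ has nonempty interior. For a full-dimensional convex polytope, these are the boundary and the vertices. In general, $E$ is covered by countably many Lipschitz hypersurfaces, and it is countable when $d=1$ (Appendix B.2).

The law $\rho_1$ is *doubling* if $\rho_1(B(z,2r))\le C_{\rm db}\,\rho_1(B(z,r))$ for all $z\in S$ and $r>0$. Examples include finitely supported laws, uniform laws on convex bodies and compact smooth manifolds, and the Cantor distribution.

A compact set $A$ is *porous* if, for some $\eta\in(0,1)$, every ball $B(z,r)$ with $z\in A$ and $0<r\le1$ contains a ball of radius $\eta r$ disjoint from $A$.

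**Theorem 2 (Condensation).** *Let $\rho_1$ be doubling and let $0<a<1$.*

*(i) Almost surely, the limit*
$$
n=\lim_{t\uparrow1}\frac{Y_t-Y_1}{(1-t)^a}
$$
*exists, belongs to $N(Y_1)$, and is nonzero if and only if $Y_1\in E$. Moreover, $\mu_a(E)>0$.*

*(ii) A point is an atom of $\mu_a$ if and only if it is a corner of $S$.*

*(iii) Every compact porous set $A\subset S$ satisfies $\mu_a(A\setminus E)=0$. In particular, $\mu_a(E)=1$ if $S$ is porous.*

The set of atoms depends on neither the gain nor the weights of the data law. It is determined by the support alone.

### 3.2 How much mass condenses

The following heuristic gives the relevant scale. Near a flat boundary, let $D$ be the distance to the support divided by the noise level $1-t$. In logarithmic time, large values of $D$ approximately obey $D'=\varepsilon D-1/D$. A trajectory therefore fails to catch up once $D^2>1/\varepsilon$, and such a lag has Gaussian cost $e^{-1/(2\varepsilon)}$.

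The next theorem makes this precise. Assume that, for some $k>0$,

$$
\rho_1(B(z,r))\le Cr^k\qquad\text{for all } z\in\mathbb R^d,\ r>0.\tag{3}
$$

**Theorem 3 (Size of the condensate).** *Assume (3).*

*(i) Suppose that a compact set $A\subset S$ can be covered by $O(r^{-j})$ balls of radius $r$ as $r\downarrow0$, where $0\le j<k$. Then*
$$
\limsup_{a\uparrow1}\;2(1-a)\log\mu_a(A)\le-(k-j).
$$

*(ii) Let $S$ be a compact smooth $k$-dimensional submanifold with nonempty manifold boundary $\partial S$, where $1\le k\le d$. If $\rho_1$ has a continuous positive density on $S$, then*
$$
\lim_{a\uparrow1}\;2(1-a)\log\mu_a(\partial S)=-1.
$$

*(iii) If $a\ge1$, then $\mu_a$ gives no mass to Borel sets of Hausdorff dimension less than*
$$
k_a=k-(a-1)\,(d-k+aR^2/4).
$$

In the setting of (ii), the boundary mass is therefore positive just below $a=1$ and exactly zero at and just above it. It vanishes faster than every power of $1-a$, so no finite-order expansion in the mixing coefficient detects it.

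## 4 Generative consequences

### 4.1 A phase transition at the optimal coefficient

Write $\dim\mu$ for the infimum of the Hausdorff dimensions of Borel sets with positive $\mu$-mass.

**Corollary 4 (Dimension jump).** *Suppose that $\rho_1(B(z,r))\asymp r^k$ uniformly over $z\in S$ and $0<r\le1$, where $d-1<k<d$. For every $a\in(0,1)$, the laws $\mu_a$ and $\rho_1$ are mutually singular, and $\dim\mu_a\le d-1$. For $a\ge1$, we have $\dim\mu_a\ge k_a$, and $k_a\to k$ as $a\downarrow1$.*

Two students equally close to $\xi^\star$, on opposite sides, have the same velocity risk. For such data, the under-corrected one loses a fixed amount of dimension, while the loss of the over-corrected one tends to zero.

### 4.2 Repeated pure distillation

After $i$ rounds of pure distillation in the model of Section 2, the gain is $a_0^{i+1}$. The field tends to zero, but its samples do not tend to the source noise. Let $\Pi(x)$ be the point of $S$ nearest to $x$, which is unique for almost every $x$.

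**Proposition 5 (Limit of pure distillation).** *For every compactly supported $\rho_1$, we have $Y_1\to\Pi(Y_0)$ in probability as $a\downarrow0$.*

The limiting sampler retains the support of the data and no other information about its distribution.

### 4.3 Effect on the discretized sampler

Let $\widehat Y^K$ be the output of $K$ uniform Euler steps for (1), started from the same $Y_0$.

**Proposition 6 (Euler error floor).** *Under the assumptions of Theorem 2, almost surely,*
$$
\liminf_{K\to\infty}K^a\operatorname{dist}(\widehat Y^K,S)\ge\frac{|n|}{\Gamma(1-a)}.
$$
*Hence, for some $c>0$ and all large $K$, the law of $\widehat Y^K$ is at $\mathcal W_1$ distance at least $cK^{-a}$ from every law on $S$.*

With finitely many steps, the condensate appears as a slowly shrinking layer of samples outside the support.

## 5 Examples

**Cubes.** For uniform data on $[0,1]^d$, the flow acts coordinatewise. By Theorem 3(ii), each coordinate independently equals $0$ or $1$ with probability $e^{-(1+o(1))/(2\varepsilon)}$. For $j<d$, the union of the $j$-dimensional faces then has mass $e^{-(d-j+o(1))/(2\varepsilon)}$. Thus Theorem 3(i) is sharp in every integer codimension.

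**The Cantor distribution.** For every $a\in(0,1)$, the law $\mu_a$ is purely atomic. Its atoms are exactly $0$, $1$ and the endpoints of the removed intervals. At $a=1$ and slightly above, it has no atoms, and its dimension is at least $\log2/\log3-O(a-1)$.

**The scale sweep of [1].** The CIFAR-10 teachers in [1] have scales $0.55$, $0.65$, $0.75$ and $0.85$. Under the idealization (2), the reported mixing coefficients give gains $0.991$, $0.989$, $0.981$ and $0.962$, all on the under-corrected side. We do not claim that condensation explains the FID values reported there.

## 6 Discussion

Along the path (2), the optimal mixing coefficient separates two kinds of generated law. Under-correction creates boundary mass and atoms, and on porous supports it moves every sample to the edge. Slight over-correction keeps nearly the full dimension of the data. When exact repeats or saturated coordinates matter, this is a reason to tune slightly past the risk minimizer.

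The results concern constant multiples of the exact field. They use its growth as $t\uparrow1$, and a network that is uniformly Lipschitz up to time one cannot create atoms. The asymptotics in Theorem 3 hold for a fixed data law and are not uniform in the dimension. Anisotropic shrinkage and time-dependent mixing remain open.

---

# Supplement

## A Proofs for Section 2

### A.1 Basic identities

Put $\sigma=1-t=e^{-s}$ and $x_s=Y_t$. Derivatives are taken in $s$ unless stated otherwise. For a state $x$ at time $s$, define
$$
g_z=\frac{x-tz}{\sigma}=\frac{x-z}{\sigma}+z,\qquad
F=-\log\int e^{-|g_z|^2/2}\rho_1(dz),\qquad
\pi(dz)=e^{F-|g_z|^2/2}\rho_1(dz).
$$
Thus $\pi$ is the law of $X_1$ given $X_t=x$. For $Z\sim\pi$, let $m=\mathbb E_\pi Z$ and $y=\mathbb E_\pi g_Z$. Differentiation gives
$$
\nabla_x m=t\sigma^{-2}\operatorname{Cov}_\pi(Z)\succeq0,\qquad V:=\operatorname{div}m\ge0.
$$

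We have $F-\mathbb E_\pi|g_Z|^2/2=\mathrm{KL}(\pi\|\rho_1)\ge0$ and $Z-x=\sigma(Z-g_Z)$. Therefore
$$
|y|^2\le\mathbb E_\pi|g_Z|^2\le2F,\qquad
\max\{\operatorname{dist}(x,S),|m-x|\}\le\sigma(R+\sqrt{2F}).\tag{S1}
$$
Restricting the integral in $F$ to a ball gives, for $z\in S$ and $r>0$,
$$
2F\le(|g_z|+r/\sigma)^2-2\log\rho_1(B(z,r)).\tag{S2}
$$

Equation (1) reads $x'=a(m-x)$. This field is smooth and globally Lipschitz on bounded intervals of $s$, so its flow consists of diffeomorphisms. Since $|m|\le R$, we have $|x_s|\le\max(|x_0|,R)$. Since $\nabla m\succeq0$, any two trajectories satisfy
$$
s\mapsto e^{as}|x_s-\tilde x_s|\quad\text{is nondecreasing}.\tag{S3}
$$

Write $F(s)$ and $V(s)$ for values along a trajectory. By Liouville's formula, the density $q_s$ of $x_s$ is
$$
q_s(x_s)=(2\pi)^{-d/2}e^{ads-Q(s)},\qquad Q(s)=\frac{|x_0|^2}{2}+a\int_0^sV.\tag{S4}
$$
In particular, $q_s$ is everywhere positive, and for every Borel set $U$ and real $L$,
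$$
\mathbb P(x_s\in U,\ Q(s)\ge L)\le e^{ads-L}\operatorname{vol}(U).\tag{S5}
$$

Along a trajectory, $g_z'=g_z-z+a(m-y)$ and $F'=\mathbb E_\pi\langle g_Z,g_Z'\rangle$. The centered versions of $g_Z$ and $g_Z-Z$ are $-t(Z-m)/\sigma$ and $-(Z-m)/\sigma$. Hence
$$
F'=V+\varepsilon\langle y,y-m\rangle,\qquad F(0)=|x_0|^2/2.\tag{S6}
$$
We will also use $\langle y,y-m\rangle\ge-R^2/4$.

Finally, (S4) gives
$$
0\le\mathrm{KL}(q_s\|\mathcal N(0,I_d))=ads-\mathbb EQ(s)+\mathbb E|x_s|^2/2.
$$
Since $\mathbb E|x_s|^2\le d+R^2$,
$$
\mathbb E\int_0^sV\le sd+\frac{R^2}{2a}.\tag{S7}
$$
By Tonelli's theorem, almost every seed $x_0$ satisfies $\int_0^\infty e^{-\beta s}V(s)\,ds<\infty$ for all $\beta>0$. Call such seeds *regular*.

**Lemma 7.** *Let $0<a<1$ and let $x_0$ be regular. Set*
$$
H(s)=2R+\Big\{2F(s)+2\int_0^\infty e^{-2\varepsilon u}V(s+u)\,du\Big\}^{1/2}.
$$
*Then $x_s$ converges to a point $x_\infty\in S$, and for all $s,u\ge0$,*
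$$
\sqrt{2F(s+u)}\le H(s)e^{\varepsilon u},\qquad |x_\infty-x_{s+u}|\le e^{-s-au}\{R+H(s)\}.
$$

*Proof.* Let $G(u)=2e^{-2\varepsilon u}F(s+u)$. By (S1) and (S6),
$$
\frac{dG}{du}\le2e^{-2\varepsilon u}V(s+u)+2\varepsilon Re^{-\varepsilon u}\sqrt{G(u)}.
$$
The maximum $h$ of $\sqrt G$ on any interval $[0,u_1]$ therefore satisfies $h^2\le\{H(s)-2R\}^2+2Rh$. This gives $h\le H(s)$.

By (S1), both $|m-x|$ and $\operatorname{dist}(x,S)$ at time $s+u$ are at most $e^{-s-au}\{R+H(s)\}$. Integrating the speed $a|m-x|$ completes the proof. ∎

### A.2 Proof of Proposition 1

Lemma 7 gives convergence for $a<1$. For $a\ge1$, (S6) gives
$$
F'\le V+(a-1)R^2/4.\tag{S8}
$$
For a regular seed, it follows that $F(s)=O(e^{\beta s})$ for every $\beta>0$. By (S1), the trajectory converges to a point of $S$, with
$$
|x_s-x_\infty|=O(\sigma^{1-\beta})\qquad\text{for every }\beta\in(0,1).\tag{S9}
$$
When $a=1$, $Y_t$ has the law of $X_t$, so $\mu_1=\rho_1$.

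Now let $a<1$. By (S6), $Q(s)\le F(s)+\varepsilon R^2s/4$. The density of $X_t$ is $f_s=(2\pi)^{-d/2}\sigma^{-d}e^{-F}$, so (S4) yields the pointwise bound
$$
q_s\ge\sigma^{\varepsilon(d+R^2/4)}f_s.\tag{S10}
$$
Thus the total variation distance between $q_s$ and $f_s$ is at most $\varepsilon(d+R^2/4)s$.

A 1-Lipschitz test function for $\mu_a-\rho_1$ can be shifted and truncated to have absolute value at most $R$. Consequently,
$$
\mathcal W_1(\mu_a,\rho_1)\le\sigma^a\{R+\mathbb EH(0)\}+2R\varepsilon(d+R^2/4)s+\sigma(R+\sqrt d).
$$
For $a\ge3/4$, (S7) gives $\mathbb EH(0)\le C\varepsilon^{-1/2}$. Taking $\sigma=\varepsilon^2$ proves the bound. ∎

## B Proofs for Section 3

### B.1 Two estimates for doubling laws

Let $\kappa=\log_2C_{\rm db}$. Iterating the doubling condition gives $\rho_1(B(z,\Lambda r))\le C_{\rm db}\Lambda^\kappa\rho_1(B(z,r))$ for $\Lambda\ge1$. In particular,
$$
\rho_1(B(z,r))\ge cr^\kappa,\qquad z\in S,\ 0<r\le1.\tag{S11}
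$$

**Lemma 8.** *There is a constant $C_0$ such that, for all $s\ge0$ and $x\in\mathbb R^d$,*
$$
(\mathbb E_\pi|Z-x|^3)^{1/3}\le\operatorname{dist}(x,S)+C_0\sigma.
$$

*Proof.* The case $t=0$ is immediate. For $t>0$, the image $\varrho$ of $\rho_1$ under the similarity $z\mapsto g_z$ has the same doubling constant. Let $g_*$ be a point of least norm in its support. Then $D:=|g_*|\le\operatorname{dist}(x,S)/\sigma+R$.

With $r=1/(1+D)$, we have $(D+r)^2\le D^2+3$, and so
$$
e^{-F}\ge e^{-(D^2+3)/2}\varrho(B(g_*,r)).
$$
For an integer $i\ge1$, the shell $\{D+i\le|g|<D+i+1\}$ lies in $B(g_*,2D+i+1)$. The probability that $g_Z$ falls in this shell is thus at most
$$
e^{3/2}C_{\rm db}\{(2D+i+1)(1+D)\}^\kappa e^{-Di-i^2/2}\le Ci^\kappa e^{-i^2/2},
$$
uniformly in $D$. Hence $(\mathbb E_\pi|g_Z|^3)^{1/3}\le D+C$. Now use $|Z-x|\le\sigma(R+|g_Z|)$. ∎

**Lemma 9.** *Let $0<a<1$ and $M=aC_0/\varepsilon$. For a nonempty compact set $A\subset S$, put $\Delta_A(s)=\operatorname{dist}(x_s,A)/\sigma$. Then $e^{-\varepsilon s}\{\Delta_A(s)-M\}$ is nondecreasing along every trajectory.*

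*Proof.* The function $\Delta_A$ is locally Lipschitz. By Lemma 8, almost everywhere,
$$
\Delta_A'\ge\Delta_A-a(\Delta_A+C_0)=\varepsilon(\Delta_A-M).\qquad∎
$$

### B.2 Proof of Theorem 2

**Step 1: the terminal normal.** Fix a regular seed and let $\delta(s)=\operatorname{dist}(x_s,S)$. By Lemma 9, $e^{as}\{\delta(s)-M\sigma\}$ increases to
$$
\ell=\lim_{s\to\infty}e^{as}\delta(s)\ge0.
$$
This limit is finite by Lemma 7. It is positive whenever $\delta(0)>M$, which has positive probability.

By Lemma 8, the speed is at most $a\{\ell\sigma^a+(M+C_0)\sigma\}=a\ell\sigma^a+M\sigma$. Thus
$$
\int_s^\infty|x_u'|\,du\le\ell\sigma^a+M\sigma.\tag{S12}
$$
If $\ell=0$, then $n=0$ and $|x_s-x_\infty|\le M\sigma$ for all $s$.

Suppose that $\ell>0$. Letting $u\to\infty$ in Lemma 7 and (S1) gives $\ell\le e^{-\varepsilon s}H(s)$. Apply (S2) at a nearest point of $S$ with $r=\sigma$, and use (S11). This gives
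$$
\sqrt{2F(s)}\le\delta(s)/\sigma+C\sqrt{1+s}.
$$
The integral in $H(s)$ is at most $e^{\varepsilon s}\int_0^\infty e^{-\varepsilon u}V(u)\,du$. Hence $H(s)\le\delta(s)/\sigma+O(e^{\varepsilon s/2})$, and therefore
$$
\delta(s)\ge\ell\sigma^a-O(\sigma^{a+\varepsilon/2}).\tag{S13}
$$

For $u\in[0,1]$, put $w=x_s-x_\infty$ and $\tilde w=x_{s+u}-x_\infty$. Both have norm of order $\sigma^a$ for large $s$. By (S12) and (S13),
$$
|w-\tilde w|+|\tilde w|-|w|=O(\sigma^{a+\varepsilon/2}).
$$
The identity
$$
|w||\tilde w|\,\Big|\frac w{|w|}-\frac{\tilde w}{|\tilde w|}\Big|^2=|w-\tilde w|^2-(|w|-|\tilde w|)^2
$$
then shows that the direction changes by $O(\sigma^{\varepsilon/4})$ on $[s,s+1]$. These changes are summable over integer $s$. Together with (S12) and (S13), this proves that $e^{as}(x_s-x_\infty)\to n$ with $|n|=\ell$.

Suppose that $n\notin N(x_\infty)$. Then there are $z_i\in S\setminus\{x_\infty\}$ tending to $x_\infty$ whose directions from $x_\infty$ converge to a unit vector $\omega$ with $\gamma:=\langle n,\omega\rangle>0$. Choose $s_i$ so that $\gamma e^{-as_i}=|z_i-x_\infty|$. Then
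$$
e^{as_i}\delta(s_i)\le e^{as_i}|x_{s_i}-z_i|\longrightarrow|n-\gamma\omega|=\sqrt{\ell^2-\gamma^2}<\ell,
$$
a contradiction. Thus $n\in N(x_\infty)$, and $\ell>0$ implies $x_\infty\in E$.

**Step 2: bounded distortion.** Fix $L\ge M$. We claim that there is a constant $C$, independent of $s$ and $z\in S$, such that
$$
q_s(x)\le Cq_s(\tilde x)\qquad\text{for all }x,\tilde x\in B(z,L\sigma).\tag{S14}
$$
Follow the two points backward in time. Lemma 9 with $A=\{z\}$ shows that both trajectories lie in $B(z,Le^{-u})$ at every time $u\le s$. We have
$$
\nabla V=t^2\sigma^{-4}\,\mathbb E_\pi[|Z-m|^2(Z-m)].
$$
By Lemma 8, at time $u$ this gradient has norm at most $8(L+C_0)^3e^u$ throughout that ball. By (S3),
$$
|x_u-\tilde x_u|\le2Le^{-u}e^{-\varepsilon(s-u)}.
$$
The two integrals $\int_0^sV$ therefore differ by at most $16L(L+C_0)^3/\varepsilon$. Both seeds have norm at most $R+L$, so (S4) proves (S14).

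**Step 3: escape from porous sets.** Let $A\subset S$ be nonempty, compact and porous with constant $\eta$. Set $L=(M+2)/\eta$ and take $s\ge\log L$. Choose a maximal $\sigma$-separated subset $\{z_i\}$ of $A$. The balls $B(z_i,L\sigma)$ cover $\{x:\operatorname{dist}(x,A)\le M\sigma\}$, and their overlap is bounded independently of $s$.

Each of them contains a ball of radius $(M+2)\sigma$ disjoint from $A$. On the concentric ball of radius $\sigma$, the distance to $A$ lies between $(M+1)\sigma$ and $L\sigma$. By (S14), this small ball carries a fixed fraction of the mass of $B(z_i,L\sigma)$. Summing over $i$ gives
$$
\mathbb P(\Delta_A(s)\le M)\le C\,\mathbb P(M+1\le\Delta_A(s)\le L).
$$

By Lemma 9, every trajectory spends total time at most $\varepsilon^{-1}\log L$ in the range $M+1\le\Delta_A\le L$. The right side is therefore integrable in $s$. It follows that
$$
\mathbb P(\Delta_A(s)\le M\text{ for all }s)=0.
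$$
If $\ell=0$ and $x_\infty\in A$, then (S12) gives $\Delta_A(s)\le M$ for all $s$. Hence
$$
\mathbb P(\ell=0,\ x_\infty\in A)=0.\tag{S15}
$$
Together with Step 1, this proves (iii).

**Step 4: covering the edge.** We use the classical cone argument [16, Chapter 15]. Fix a countable dense set of unit vectors. For each $z\in E$, there are a vector $\omega$ in this set and an integer $i\ge1$ such that
$$
\langle\omega,z'-z\rangle\le|z'-z|/2\qquad\text{for all }z'\in S\cap B(z,1/i).
$$
Two points with the same pair $(\omega,i)$, at distance at most $1/i$, satisfy $|\langle\omega,z'-z\rangle|\le|z'-z|/2$. Thus $E$ is covered by countably many Lipschitz graphs over hyperplanes, which are single points when $d=1$. The set $E$ is measurable for every Borel law, since it is a projection of a Borel set.

The intersection of each graph with $S$ is compact and porous. By (S15), $\mathbb P(\ell=0,\ x_\infty\in E)=0$. This completes (i).

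**Step 5: every atom is a corner.** If $\mu_a(\{z\})>0$, the regular seeds ending at $z$ form a set of positive volume. On this set, (S3) gives
$$
|n(x_0)-n(\tilde x_0)|\ge|x_0-\tilde x_0|.
$$
The set is therefore a 1-Lipschitz image of a subset of $N(z)$. So the convex set $N(z)$ has positive volume, and hence nonempty interior.

**Step 6: every corner is an atom.** Let $z$ be a corner, and define
$$
\mathcal C=\{w:\ |w|\le1,\ \langle w,z'-z\rangle\le|z'-z|^2/8\ \text{ for all }z'\in S\}.
$$
This set is convex and contains $0$.

It also has nonempty interior. Indeed, suppose that $B(n_0,2c)\subset N(z)$. Every limiting direction $\omega$ of $S$ at $z$ then satisfies $\langle n_0,\omega\rangle\le-2c$. Hence $\langle n_0,z'-z\rangle\le-c|z'-z|$ for $z'\in S$ near $z$, and a sufficiently small positive multiple of $B(n_0,c)$ lies in $\mathcal C$.

Suppose that $t\ge1/2$ and $x-z\in\mathcal C$. With $\zeta=(Z-z)/\sigma$, we have $g_Z=g_z-t\zeta$ and $\langle g_z,\zeta\rangle\le|\zeta|^2/8+R|\zeta|$. Therefore
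$$
|g_Z|^2-|g_z|^2\ge|\zeta|^2/8-2R|\zeta|.
$$
Apply (S1), (S11), and (S2) with $r=\sigma^2$. Since $\sigma|g_z|\le1+R$, the left side has posterior mean at most $C(1+s)$. It follows that
$$
|m-z|\le C\sigma\sqrt{1+s}.\tag{S16}
$$

Choose a ball $B(w_0,3\beta)\subset\mathcal C$. Variation of constants gives
$$
e^{a(s-s_0)}(x_s-z)=x_{s_0}-z+a\int_{s_0}^se^{a(u-s_0)}\{m(u)-z\}\,du.
$$
As long as $x_u-z\in\mathcal C$, (S16) bounds the last term by
$$
Ce^{-as_0}\int_{s_0}^\infty e^{-\varepsilon u}\sqrt{1+u}\,du.
$$
Take $s_0\ge\log2$ so large that this is less than $\beta$, and suppose that $x_{s_0}-z\in B(w_0,\beta)$.

While $e^{a(s-s_0)}(x_s-z)$ lies in $B(w_0,3\beta)$, convexity gives $x_s-z\in\mathcal C$. The preceding bound then keeps it in $B(w_0,2\beta)$. By continuity it stays there forever, so $x_s\to z$. Since $q_{s_0}>0$, this event has positive probability. ∎

### B.3 Proof of Theorem 3(i)

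Fix $\eta\in(0,1)$. Constants below may depend on $\eta$ but not on $\varepsilon$, which is small.

**Step 1: every trajectory expands volume at some time.** Assumption (3) implies
$$
\int e^{-\eta|g_z|^2/2}\rho_1(dz)\le C\sigma^k.
$$
For $t\ge1/2$, this follows by summing over annuli of width $\sigma$ around $x/t$. For $t\le1/2$, it is trivial. Jensen's inequality now gives
$$
\frac{1-\eta}{2}|y|^2\le\log\mathbb E_\pi e^{(1-\eta)|g_Z|^2/2}\le F-ks+C.\tag{S17}
$$

Also $\langle y,y-m\rangle\le(1+\eta)|y|^2+R^2/(4\eta)$. Set $\beta=2\varepsilon(1+\eta)/(1-\eta)$. By (S6) and (S17), for a sufficiently large constant $C_\eta$, the function $\widetilde F=F-ks+C_\eta$ satisfies
$$
\widetilde F\ge0,\qquad\widetilde F'\le V-k+\beta\widetilde F.
$$
Integrating up to $T=\varepsilon^{-2}$ gives
$$
0\le\frac{|x_0|^2}2+C_\eta+\int_0^Te^{-\beta s}\{V(s)-k\}\,ds.
$$

Let $P(s)=|x_0|^2/2+\int_0^sV-js$. Integration by parts yields
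$$
\begin{aligned}
\max_{[0,T]}P&\ge e^{-\beta T}P(T)+\int_0^T\beta e^{-\beta s}P(s)\,ds\\
&=\frac{|x_0|^2}2+\int_0^Te^{-\beta s}\{V(s)-j\}\,ds\\
&\ge L:=\frac{(k-j)(1-e^{-\beta T})}{\beta}-C_\eta.
\end{aligned}
$$
The function $Q$ is nondecreasing, and $Q(s)\ge a\{P(s)+js\}$. Thus every trajectory has an integer $0\le i\le T+1$ with
$$
Q(i)\ge aL+aj(i-1).\tag{S18}
$$

**Step 2: few such trajectories end in $A$.** Let $\mathcal G$ be the event that $|x_0|\le1/\varepsilon$ and $Q(i)\le(d+1)i+\varepsilon^{-2}$ for every integer $i\ge0$. A Gaussian tail bound and (S5), with $U=B(0,1/\varepsilon)$, give $\mathbb P(\mathcal G^c)\le e^{-c/\varepsilon^2}$.

On $\mathcal G$, integration by parts gives $H(0)\le C/\varepsilon$. By Lemma 7, $|x_\infty-x_i|\le C\varepsilon^{-1}e^{-ai}$. If also $x_\infty\in A$, then $x_i$ lies in a neighborhood of $A$ of volume at most $C\varepsilon^{-d}e^{-a(d-j)i}$.

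Apply (S5) to this neighborhood with the threshold in (S18). The factors depending on $i$ cancel. Summing over $i\le T+1$ gives
$$
\mu_a(A)\le e^{-c/\varepsilon^2}+C\varepsilon^{-d-2}e^{-aL}.
$$
Hence $\limsup2\varepsilon\log\mu_a(A)\le-(k-j)(1-\eta)/(1+\eta)$. Letting $\eta\downarrow0$ proves the claim. ∎

### B.4 Proof of Theorem 3(ii)

The upper bound is part (i) with $j=k-1$. For the lower bound, fix $\eta>0$ and use the variables
$$
w=x/t,\qquad\tau=\sigma/t,\qquad\theta=-\log\tau.
$$
The posterior is proportional to $e^{-|w-z|^2/(2\tau^2)}\rho_1(dz)$, and
$$
\frac{dw}{d\theta}=a(m-w)-\varepsilon\tau x.\tag{S19}
$$

For $w$ in a tubular neighborhood of $\partial S$, let $p$ be its nearest point in $\partial S$. Let $\nu$ be the outward unit vector at $p$ that is tangent to $S$ and normal to $\partial S$. Set
$$
r=|w-p|,\qquad b=\langle w-p,\nu\rangle,\qquad D=b/\tau.
$$
The function $b$ is smooth and is linear on each normal fiber of $\partial S$. It satisfies $\langle\nabla b,w-p\rangle=b$ and $|\nabla b-\nu|\le C_1r$ for a constant $C_1$.

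**Step 1: the posterior near the boundary.** We claim that there are $r_0>0$ and $D_0$ such that $r\le r_0$ and $D\ge D_0$ imply
$$
|m-p|\le\tau,\qquad\langle\nu,p-m\rangle\le(1+\eta)\tau/D.\tag{S20}
$$
It suffices to consider sequences with $r\to0$ and $D\to\infty$. Along them, $\tau\le r/D\to0$.

Uniformly in $p$, a small half-ball of fixed radius parametrizes $S$ near $p$ by
$$
z=p+\omega-h\nu+O(|\omega|^2+h^2),\qquad\omega\in T_p\partial S,\ h\ge0,
$$
with volume element $1+O(|\omega|+h)$. Since $w-p\perp T_p\partial S$,
$$
|w-z|^2-r^2=2bh+(|\omega|^2+h^2)\{1+O(r+|\omega|+h)\}.
$$

Substitute $\omega=\tau\bar\omega$ and $h=\tau\bar h/D$. After removing a constant factor, the posterior weight converges pointwise to $e^{-|\bar\omega|^2/2-\bar h}$ and is bounded by $Ce^{-|\bar\omega|^2/4-\bar h}$. Here we used continuity and positivity of the data density.

Relative to $e^{-r^2/(2\tau^2)}$, the chart has total weight of order $\tau^k/D\ge\tau^{k+1}$. The rest of $S$ has weight at most $e^{-c/\tau^2}$, so its posterior mass is smaller than every power of $\tau$. Inside the chart,
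$$
\frac{z-p}\tau=\bar\omega-\frac{\bar h}{D}\nu+O\big(\tau(|\bar\omega|^2+\bar h^2)\big),\qquad
\frac D\tau\langle\nu,p-z\rangle=\bar h+O\big(b(|\bar\omega|^2+\bar h^2)\big).
$$
Dominated convergence gives $(m-p)/\tau\to0$ and $D\langle\nu,p-m\rangle/\tau\to1$. This proves (S20).

We may assume that $r_0\le1$, $C_1r_0\le1/2$ and $D_0\ge8$.

**Step 2: trajectories that end on the boundary.** Let $D_*=\sqrt{(1+2\eta)/\varepsilon}$, with $\varepsilon$ small. While $r\le r_0$ and $D\ge D_*$, we have $|x|\le R+1$ and $\tau\le r/8$. Equations (S19) and (S20) then give
$$
\frac{dr}{d\theta}\le-ar+2\tau\le-\frac r2
$$
and
$$
\frac{dD}{d\theta}\ge\varepsilon D-\frac{1+\eta}D-C_1r-2(R+1)\varepsilon\ge-C_1r.
$$
The last inequality holds because $\varepsilon D-(1+\eta)/D\ge\eta/D_*$, which has order $\sqrt\varepsilon$.

The total decrease of $D$ is thus at most $2C_1r_0\le1$. A trajectory starting with $r<r_0$ and $D\ge D_*+2$ therefore keeps both conditions forever. It has $r\to0$, so it ends in $\partial S$.

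**Step 3: their probability.** Fix $p_0\in\partial S$, with outward vector $\nu_0$, and consider the time at which $\tau=r_0/(D_*+4)$. Since $|\nabla b|\le2$, every point
$$
w\in B\big(p_0+(D_*+3)\tau\nu_0,\ \tau/2\big)
$$
satisfies the starting conditions of Step 2. In the variable $x$, this is a ball of radius $\sigma/2$, where $\sigma\asymp\sqrt\varepsilon$.

On this ball, $|g_{p_0}|\le D_*+4$. Applying (S2) to $B(p_0,\sigma)$ gives
$$
2F\le(D_*+5)^2+O(\log(1/\varepsilon)).
$$
By (S10),
$$
\log\mu_a(\partial S)\ge-\frac{1+2\eta}{2\varepsilon}-O(\varepsilon^{-1/2}).
$$
Multiply by $2\varepsilon$, let $\varepsilon\downarrow0$, and then let $\eta\downarrow0$. ∎

### B.5 Proof of Theorem 3(iii)

We may assume that $k_a>0$. The bound $F\ge ks-C$ from (S17) does not depend on $a$. Together with (S8), it gives
$$
Q(s)\ge a\int_0^sV\ge a\{k-(a-1)R^2/4\}s-a|x_0|^2/2-aC.
$$

Fix $0<\beta<\min(1,k_a/d)$. Let $\Omega_i$ be the event that $|x_0|\le i$ and $|x_s-x_\infty|\le i\sigma^{1-\beta}$ for all $s$. By (S9), these events increase to an event of probability one.

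For $0<r\le1$, choose $s$ with $\sigma^{1-\beta}=r$. Applying (S5) to $B(z,(i+1)r)$ gives, for every $z$,
$$
\mathbb P(\Omega_i,\ x_\infty\in B(z,r))\le C_i\sigma^{k_a-d}r^d=C_i\sigma^{k_a-\beta d}\le C_ir^{k_a-\beta d}.
$$
Summing over covers shows that $\mathbb P(\Omega_i,\ x_\infty\in A)=0$ whenever $A$ has Hausdorff dimension less than $k_a-\beta d$. Let $i\to\infty$ and then $\beta\downarrow0$. ∎

## C Proofs for Section 4

### C.1 Proof of Corollary 4

The hypothesis implies doubling and (3). By volume counting, it also implies that $S$ has Assouad dimension $k$. A subset of $\mathbb R^d$ is porous if and only if its Assouad dimension is less than $d$ [17], so $S$ is porous.

For $a<1$, Theorem 2 gives $\mu_a(E)=1$, and $E$ is covered by countably many Lipschitz hypersurfaces. Their union has dimension $d-1<k$, so it is $\rho_1$-null by (3). The claim for $a\ge1$ is Theorem 3(iii). ∎

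### C.2 Proof of Proposition 5

Take $s=\log(1/a)$, so that $\sigma=a$. For each seed,
$$
|x_s-x_0|\le2a\log(1/a)\max(|x_0|,R)\longrightarrow0.
$$
By Lemma 7,
$$
|x_\infty-x_s|\le3Ra+a\sqrt{2F(s)}+\Big\{2a^2\int_0^\infty e^{-2\varepsilon u}V(s+u)\,du\Big\}^{1/2}.
$$

By (S7), the quantity in braces has expectation at most
$$
2a^2\Big\{sd+\frac d{2\varepsilon}+\frac{R^2}{2a}\Big\}\longrightarrow0.
$$
Next apply (S2) with $z=\Pi(x_0)$, first letting $a\downarrow0$ and then $r\downarrow0$. This gives
$$
\limsup_{a\downarrow0}a\sqrt{2F(s)}\le\operatorname{dist}(x_0,S).
$$

Since $x_\infty\in S$, it follows that $|x_\infty-x_0|\to\operatorname{dist}(x_0,S)$ in probability. Compactness of $S$ and almost sure uniqueness of the nearest point give $x_\infty\to\Pi(x_0)$ in probability. ∎

### C.3 Proof of Proposition 6

Let $\delta_i$ be the distance from the $i$th Euler iterate to $S$, and let $\sigma_i=1-i/K$. With $j=K-i$, the next increment is $(a/j)(m-x)$. Lemma 8 and the identity $\varepsilon M=aC_0$ give
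$$
\delta_{i+1}-M\sigma_{i+1}\ge(1-a/j)(\delta_i-M\sigma_i).
$$

Fix $s<\infty$ and iterate from $i=\lfloor Kt\rfloor$. The Euler scheme converges on $[0,t]$, where the field is smooth and globally Lipschitz. Moreover,
$$
\prod_{j=1}^J(1-a/j)\sim\frac{J^{-a}}{\Gamma(1-a)}\qquad\text{as }J\to\infty.
$$
Therefore
$$
\liminf_{K\to\infty}K^a\delta_K\ge\frac{e^{as}\{\operatorname{dist}(x_s,S)-M\sigma\}}{\Gamma(1-a)}.
$$
As $s\to\infty$, the numerator tends to $|n|$ by Step 1 of Appendix B.2. This proves the first claim.

The $\mathcal W_1$ distance to any law on $S$ is at least $\mathbb E\delta_K$. The second claim follows from Fatou's lemma and $\mathbb P(n\ne0)>0$. ∎
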